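# Local summarization of argument graphs: finite calculi and the cost of preserving reasons

Claude

*Autonomous unpublished manuscript*

**Abstract.** A summary of an argument graph should preserve the status of the arguments it retains, and ideally also the reasons for that status. We ask whether every summary can be reached by local replacements. We consider finite graphs with input and output arguments, allow auxiliary arguments to be added and removed, and require preservation in every context. If only statuses must be preserved, a finite set of rules is sound and complete under each of grounded, stable and complete semantics. If root reasons must also be preserved, the same holds under grounded and stable semantics, but fails under complete semantics. There, for every $k$, some graph has a reason-preserving summary with $O(k)$ arguments, yet status-preserving replacements with at most $k$ inputs and outputs in total cannot reduce it to $4^k$ arguments without creating a spurious reason.

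## 1 Introduction

An argument graph [1] often contains many arguments that matter only through their effect on a few others. Summarization replaces them by a smaller structure with the same effect [2]. Liao and van der Torre [3] proposed that a summary should preserve not only the status of the retained arguments but also their *root reasons*, the initial or self-defending arguments at which their chains of defenses begin. Two small examples show what is involved.

$$\mathcal F_1:\ a\to c_1\to c_2\to b\to c_3\to c_4\to a\qquad\qquad \mathcal F_2:\ a\rightleftarrows b$$

First, $\mathcal F_2$ summarizes $\mathcal F_1$ [3]. It is obtained by twice replacing a path of three attacks by one attack. This step inspects four arguments, and it is correct whatever the rest of the graph may be.

$$\mathcal F_3:\ i\to g\to o,\quad i\to p\to h\to g,\quad j\to q\to h\qquad\qquad \mathcal F_4:\ i\to g\to o,\quad j$$

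Second, suppose that $i$ and $j$ may be attacked from outside. In both $\mathcal F_3$ and $\mathcal F_4$, the argument $o$ has the status of $i$. But when $i$ and $j$ are accepted, $j$ is a reason for $o$ in $\mathcal F_3$ only. So a local step can preserve statuses and still change reasons.

These examples lead to the question of this paper: *can every summarization be carried out by local steps from one finite list, and can this be done without disturbing the reasons?*

Strong equivalence [4] has a syntactic characterization, but it does not allow arguments to be removed. Baroni et al. [2] determine when a part of a graph may be replaced by one with the same input/output behavior. Baumann et al. [5] study a related equivalence, and Dvořák et al. [6] give concrete replacement patterns. To our knowledge, no complete finite set of patterns, and no impossibility result, has been given for summarization. We settle the question for three semantics.

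| Is there a finite complete set of rules? | grounded | stable | complete |
|---|---|---|---|
| preserving statuses | yes (Theorem 1) | yes (Theorem 2) | **yes** (Theorem 3) |
| preserving statuses and reasons | yes (Theorem 1) | yes (Theorem 2) | **no** (Theorem 4) |

Preservation is required in every context attached at the inputs and outputs. As in [2], and unlike in [3], a summary may contain new auxiliary arguments.

The main results are those for complete semantics. Two of the other entries have close relatives in circuit theory. Ghica, Kaye and Sprunger [7] axiomatize circuits with least-fixed-point feedback, and we borrow their unrolling of loops for grounded semantics. Gu, Piedeleu and Zanasi [8] give a complete calculus for Boolean satisfiability, which is close to the stable case without reasons.

The paper is organized as follows. Section 2 recalls semantics and root reasons. Section 3 defines modules, replacements and calculi. Section 4 gives the five finite calculi, and Section 5 proves the impossibility result. Section 6 concludes. Some proofs are in the Appendix.

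## 2 Argumentation semantics

An argument graph is a finite directed graph $(\mathcal A,\to)$. We use the labels $K=\{1,0,u\}$ for accepted, rejected and undecided. Negation swaps $0$ and $1$ and fixes $u$. The operations $\wedge$ and $\vee$ are minimum and maximum for $0<u<1$. A *complete labelling* is a map $L:\mathcal A\to K$ such that, for all $\alpha$,

$$L(\alpha)=\bigwedge_{\beta\to\alpha}\neg L(\beta).\tag{1}$$

The sets $L^{-1}(1)$ are the complete extensions [9].

The *information order* $\sqsubseteq$ puts $u$ below $0$ and $1$. It extends componentwise to tuples, with meet $\sqcap$ and least element $\bot=(u,\dots,u)$. Monotonicity always refers to this order. The *grounded* labelling is the least complete labelling, and the *stable* labellings are the complete labellings without $u$. Throughout, $\sigma$ is grounded, stable or complete semantics.

We use Bekić's lemma [10]. For monotone equations over finite posets with least elements, the least solution can be found by first taking the least solution of a subsystem, as a function of the remaining variables.

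Let $E=L^{-1}(1)$. Following [3], $\langle\beta,\alpha\rangle$ is a *defense* in $E$ if $\alpha,\beta\in E$ and $\beta\to\gamma\to\alpha$ for some $\gamma$. Let $D^+$ be the transitive closure of this relation. Then $\beta$ is a *root reason* of $\alpha$ if $\langle\beta,\alpha\rangle\in D^+$ and either $\beta$ is unattacked or $\langle\beta,\beta\rangle\in D^+$.

Call an attack *active* if one end is labelled $1$ and the other $0$. Then $\langle\beta,\alpha\rangle\in D^+$ iff $\alpha,\beta\in E$ and a nonempty path of active attacks leads from $\beta$ to $\alpha$.

**Definition 1 (Root equivalence).** Let $B$ be a set of arguments common to two graphs. For each $\sigma$-extension $E$, record $E\cap B$ together with the root reason relation restricted to $B$. The graphs are *root equivalent on $B$* if they give the same set of records.

Thus we restrict reasons to the retained arguments and compare them extension by extension, as is done for $\mathcal F_1$ and $\mathcal F_2$ in [3].

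## 3 Modules and replacements

The following notion is a form of the multipoles of [2].

**Definition 2 (Module).** A *module* is an argument graph with disjoint sets $I$ of *inputs* and $O$ of *outputs*. Inputs are unattacked. Outputs attack nothing and have at least one attacker. Inputs and outputs are *ports*, and the other arguments are *inner*.

For $x\in K^I$, an *$x$-labelling* equals $x$ on $I$ and satisfies (1) elsewhere. It is grounded if it is the least $x$-labelling, and stable if it does not use $u$.

**Definition 3 (Verdict and reason equivalence).** The *verdict* of a labelling is its restriction to the ports. Its *reasons* are the pairs $(i,o)\in I\times O$ joined by an active path.

Two modules with the same ports are *verdict equivalent* under $\sigma$ if their $\sigma$-labellings, over all $x$, give the same verdicts. They are *reason equivalent* if these labellings give the same pairs (verdict, reasons).

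**Example 1.** With $I=\{i,j\}$ and $O=\{o\}$, the graphs $\mathcal F_3$ and $\mathcal F_4$ are verdict equivalent but not reason equivalent.

**Definition 4 (Replacement).** A *context* for $M$ is a graph $C$ with a map $\theta$, not necessarily injective, from the ports of $M$ to the arguments of $C$. The graph $C[M]$ is the union of $C$ with a copy of $M$ whose ports are replaced by their images and whose inner arguments are new.

Let $M$ and $N$ have the same ports. If $C[M]$ and $C[N]$ are modules with the same ports, all in $C$, then passing from one to the other is a *replacement*. Its *width* is the number of ports of $M$.

A labelling of $C[M]$ amounts to a labelling $L_M$ of $M$ and a map $L$ on $C$ such that $L_M(i)=L(\theta(i))$ for each input $i$ of $M$, and

$$L(\alpha)=\bigwedge_{\beta\to\alpha\text{ in }C}\neg L(\beta)\ \wedge\bigwedge_{o:\ \theta(o)=\alpha}L_M(o)\tag{2}$$

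for each non-input $\alpha$ of $C$. These conditions involve only the verdict of $L_M$.

**Proposition 1.** *Let $M$ and $N$ have the same ports, and fix $\sigma$.*

1. *If $M$ and $N$ are verdict (reason) equivalent, then replacing $M$ by $N$ in a module gives a verdict (reason) equivalent module.*
2. *$M$ and $N$ are reason equivalent iff, for every context $C$, the graphs $C[M]$ and $C[N]$ are root equivalent on the arguments of $C$.*

The statement about verdicts is in substance from [2]. The second item says that reason equivalence is exactly the condition under which a replacement is safe for root reasons.

**Definition 5 (Calculus).** Fix one of the six equivalences. A *rule* is a pair of equivalent modules. Given a set of rules, write $M\sim N$ if replacements by these rules, in either direction, turn $M$ into $N$ up to renaming inner arguments. The set is a *calculus* if $M\sim N$ for all equivalent $M$ and $N$.

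The converse, soundness, holds by Proposition 1.

**Example 2.** The following *wire rules* are rules for all six equivalences. Here $i,i'$ are inputs, $o,o'$ are outputs, and $a,b$ are inner.

$$\begin{array}{llcl}
\text{(W1)}& i\to o&\longleftrightarrow& i\to a\to b\to o\\
\text{(W2)}& \{i,i'\}\to o&\longleftrightarrow& \{i,i'\}\to a\to b\to o\\
\text{(W3)}& i\to\{o,o'\}&\longleftrightarrow& i\to a\to b\to\{o,o'\}\\
\text{(W4)}& i&\longleftrightarrow& i\to a
\end{array}$$

## 4 Calculi for summarization

It is convenient to write modules as equations. A *term* is built from variables by four primitive operations, each describing one argument:

- $1$ is unattacked;
- $u$ is attacked only by itself;
- $\neg a$ is attacked only by $a$;
- $a\downarrow b$ is attacked only by $a$ and $b$.

We abbreviate $0=\neg1$, $a\wedge b=\neg a\downarrow\neg b$ and $a\vee b=\neg(a\downarrow b)$. Under stable semantics we do not use $u$.

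A *system* has input variables and one equation $v=t$ for each other variable. Some of the latter are *public* and the rest are *private*. The system denotes the module in which each $t$ is drawn as a tree with root $v$, and each public $v$ starts a path $v\to a\to o$ to its own output. An equation $v=w$ between variables means $v=\neg\neg w$. A variable with equation $e=\neg\neg e$ lies on a cycle of length two and can take any label. We call it a *choice*.

**Lemma 1.** *For each of the six equivalences, finitely many rules ensure the following.*

1. *Every module can be turned into a system.*
2. *A derivation between two systems can be carried out inside a larger system in which their private variables are not otherwise used.*
3. *Given $v=t$, an occurrence of $v$ in another equation can be replaced by $t$. If $v$ is private and occurs on no right-hand side, its equation can be deleted.*

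Naming a subterm does not change the graph. Hence terms may be substituted for the inputs of a rule, and an identity that is a rule may be applied to any subterm.

To calculate with reasons, take a labelling, star some decided inputs, and star every argument reached from them by an active path. The resulting values lie in $R=\{u,0,1,0^*,1^*\}$. They satisfy (1) if $\neg$ preserves stars and $\wedge$ is the minimum for

$$0^*<0<u<1^*<1.$$

So an identity valid in $R$ is a rule for reason equivalence, just as one valid in $K$ is a rule for verdict equivalence.

The operations on $R$ are monotone for $u\sqsubset0\sqsubset0^*$ and $u\sqsubset1\sqsubset1^*$. Every solution of (1) in $R$ passes stars along active attacks. Hence the starred grounded labelling is the least solution in $R$.

We also use the abbreviation $t[g,h]=(t\wedge g)\vee\neg h$.

**Lemma 2.**

1. *In each of $K$ and $R$, all valid identities follow from finitely many.*
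2. *Every monotone function $K^n\to K$ is given by a term.*
3. *There is a term $T(z,p_1,\dots,p_7)$ such that every term $t$ equals, in $R$ and hence in $K$, a term $T(z,t_1,\dots,t_7)$ in which no $t_j$ contains $z$.*

For $K$, the first two items are standard facts about Kleene's logic (cf. [11]). The proof for $R$ uses ideas from semiring provenance [12, 13]. Proposition 1 and Lemmas 1 and 2 are proved in the Appendix.

**Theorem 1.** *Under grounded semantics, verdict equivalence and reason equivalence each have a finite calculus.*

*Proof.* Work in $K$ for verdicts and in $R$ for reasons. Take the rules of Lemma 1, the identities of Lemma 2(1), and

$$z=T(z,p)\quad\longleftrightarrow\quad z=T(T(u,p),p).$$

Chains have at most three elements, so two iterations from $u$ reach the least fixed point. Hence this is a rule.

Treat the variables of a system one at a time. For a variable $z$, use Lemma 2(3) and the new rule to remove $z$ from its own right-hand side. Then substitute for $z$ in all other equations. At the end, each public variable equals a term in the inputs, and the private equations can be deleted. Equivalent modules give terms that denote the same functions, so Lemma 2(1) connects them. ∎

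**Theorem 2.** *Under stable semantics, verdict equivalence and reason equivalence each have a finite calculus.*

The proof is in the Appendix. It uses the fact that, under stable semantics, the label of an argument can be copied without inheriting its reasons.

We now turn to verdicts under complete semantics. A cycle can no longer be unrolled, because all its fixed points count. Nor can an unwanted guess be discarded, because a labelling exists for every input.

For a monotone tuple-valued function $g(w,e)$ over $K$, let $\langle g\rangle$ be the system $y=g(w,e)$ with inputs $w$, private choices $e$ and public variables $y$. By Lemma 2, it exists and is unique up to $\sim$. The *range* of $g$ at $w$ is the set of values $g(w,e)$ as $e$ varies.

**Definition 6 (Rules for complete semantics).** Take the rules of Lemma 1, the identities for $K$ from Lemma 2(1), and the following.

- The *loop rule* replaces $z=T(z,p)$ by $z=T(e\sqcap T(e,p),p)$, where $e$ is a new choice.
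- The *range rules* replace $\langle\kappa\rangle$ by $\langle\kappa'\rangle$. Here $\kappa$ and $\kappa'$ have the same range at every input, and each has at most two inputs, four choices and three public variables.

Fixing one term for each function, this set is finite.

The loop rule is sound. If $e$ is a fixed point of $T(\cdot,p)$, its right-hand side is $e$. Otherwise $e\sqcap T(e,p)=u$, and the right-hand side is $T(u,p)$, the least fixed point in $K$.

For tuples $a,b,c$, define the monotone function

$$\mathrm{sel}(p;a,b;c)=\begin{cases}a&p=1,\\ b&p=0,\\ a\sqcap b\sqcap c&p=u.\end{cases}$$

The next lemma shows that one choice can be made to control any number of others.

**Lemma 3.** *For every constant $a\in K^n$, a tuple of $n$ choices can be turned into $\mathrm{sel}(p;e,a;\bot)$, where $p,e_1,\dots,e_n$ are private choices.*

*Proof.* For $n\le2$ this is a range rule. Given $n+1$ choices, apply the induction hypothesis to the first $n$. Then apply the case $n=2$ to $p$ and the last choice, with constants $(0,a_{n+1})$ and a new controlling choice $q$. The last component becomes $\mathrm{sel}(q;e_{n+1},a_{n+1};u)$. With $e,a$ denoting the first $n$ coordinates, the others become

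$$\mathrm{sel}\bigl(\mathrm{sel}(q;p',0;u);e,a;\bot\bigr)=\mathrm{sel}\bigl(q;\mathrm{sel}(p';e,a;\bot),a;\bot\bigr).$$

Finally, apply the induction hypothesis backwards to $\mathrm{sel}(p';e,a;\bot)$. ∎

Fix $g$ and put $f_0(w)=g(w,\bot)$. For a system $G$ with public tuple $y$ and a monotone $f(w)$, let $G\oplus f$ be the system whose public tuple is instead $\mathrm{sel}(p;y,f;f_0)$, with a new choice $p$. By Lemma 1, $G\sim G'$ implies $G\oplus f\sim G'\oplus f$.

**Lemma 4.** *If $s$ is monotone and $s(w)$ lies in the range of $g$ at every $w$, then $\langle g\rangle\sim\langle g\rangle\oplus s$.*

The difficulty is that an $e$ with $g(w,e)=s(w)$ need not depend monotonically on $w$, so there may be no term that computes it.

*Proof.* Call a monotone $f\sqsupseteq f_0$ *absorbed* if $\langle g\rangle\sim\langle g\rangle\oplus f$.

*Step 1.* For every constant $a$,

$$g\bigl(w,\mathrm{sel}(p;e,a;\bot)\bigr)=\mathrm{sel}\bigl(p;g(w,e),g(w,a);f_0(w)\bigr).$$

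By Lemma 3, $g(\cdot,a)$ is absorbed. In particular, $f_0$ is absorbed.

*Step 2.* Let $t\sqsupseteq f_0$ be monotone. For $\kappa\in K^2$, define the monotone function

$$\Phi(w,\kappa)=\begin{cases}t(w)&\kappa=(1,1),\\ s(w)&\kappa=(1,0),\\ t(w)\sqcap s(w)&\kappa=(1,u),\\ f_0(w)&\text{otherwise.}\end{cases}$$

Let $a(w),b(w)\in\{u,1\}$ be monotone. Let $\kappa_0=\bot$, and let $\kappa_1,\kappa_2,\kappa_3:\{u,1\}^2\to K^2$ be monotone maps such that, at every point, $\kappa_3$ equals $\kappa_0$, $\kappa_1$ or $\kappa_2$. Put $f_j(w)=\Phi(w,\kappa_j(a(w),b(w)))$. We claim that if $f_1$ and $f_2$ are absorbed, then so is $f_3$.

By absorption, $\langle g\rangle\sim G$, where $G=((\langle g\rangle\oplus f_0)\oplus f_1)\oplus f_2$. The public tuple of $G$ can be written as

$$\mathrm{sel}\bigl(\gamma;g(w,e),\Phi(w,\kappa);f_0(w)\bigr),$$

where $(\gamma,\kappa)\in K^3$ is selected from $(1,\bot)$, $(0,\kappa_0)$, $(0,\kappa_1)$, $(0,\kappa_2)$ by three nested uses of $\mathrm{sel}$ with last argument $\bot$. The system $G\oplus f_3$ has the same form, with a fourth choice and the further option $(0,\kappa_3)$.

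For all values of $a$ and $b$, the two ranges of $(\gamma,\kappa)$ coincide. This remains true on all of $K^2$ if we read the inputs through $a\vee u$ and $b\vee u$. A range rule therefore gives $G\sim G\oplus f_3$. Hence $\langle g\rangle\sim\langle g\rangle\oplus f_3$.

*Step 3.* For an upward closed set $U$ of inputs, let $f^U$ equal $f$ on $U$ and $f_0$ elsewhere. Let $U,V$ be upward closed, and let $a,b$ equal $1$ on $U,V$ respectively and $u$ elsewhere. Step 2 has the following instances.

| | $\kappa_1$ | $\kappa_2$ | $\kappa_3$ | if absorbed | then absorbed |
|---|---|---|---|---|---|
| (i) | $(1,1)$ | $(1,1)$ | $(a,a)$ | $t$ | $t^U$ |
| (ii) | $(a,a)$ | $(b,b)$ | $(a\vee b,a\vee b)$ | $t^U,\ t^V$ | $t^{U\cup V}$ |
| (iii) | $(a\vee b,b)$ | $(b,\neg b)$ | $(a\vee b,\neg b)$ | $t^U,\ s^V$ | $s^U$ |

In (iii) we assume that $V\subseteq U$ and that $t=s$ on $U\setminus V$.

*Step 4.* Let $U(w)=\{w':w'\sqsupseteq w\}$. We show by downward induction on $w$ that $s^{U(w)}$ is absorbed.

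The set $V=U(w)\setminus\{w\}$ is the union of the sets $U(w')$ with $w'\sqsupset w$. So $s^V$ is absorbed, by the induction hypothesis and (ii), or by Step 1 if $V$ is empty. Choose a constant $c$ with $g(w,c)=s(w)$, and put $t=g(\cdot,c)$. By Step 1 and (i), $t^{U(w)}$ is absorbed. By (iii), so is $s^{U(w)}$.

Taking $w=\bot$ proves the lemma. ∎

**Theorem 3.** *The rules of Definition 6 form a finite calculus for verdict equivalence under complete semantics.*

*Proof.* Eliminate the variables as in Theorem 1, using the loop rule and leaving the new choices in place. Two equivalent modules become $\langle g(x,e)\rangle$ and $\langle h(x,d)\rangle$, where $g$ and $h$ have the same range at every $x$. The least element of this range is $f_0(x)=g(x,\bot)=h(x,\bot)$.

Add the unused choices $d$ to $\langle g\rangle$ by range rules with no public variables. Lemma 4, with $w=(x,d)$ and $s=h$, turns the result into $y=\mathrm{sel}(p;g,h;f_0)$. Symmetrically, $\langle h\rangle$ turns into $y=\mathrm{sel}(p;h,g;f_0)$. The range rule exchanging $p$ and $\neg p$ connects these two systems. ∎

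The theorem also covers ordinary graphs. Given a set $B$ of retained arguments, add for each $b\in B$ an output with value $b\vee u$. Two graphs have the same complete extensions restricted to $B$ exactly when the resulting modules without inputs are connected by these rules.

## 5 Preserving reasons under complete semantics

In the proof of Lemma 4, the terms $a(w)$ and $b(w)$ make every output consult every input. This can create reasons that the original graph did not have. We now show that no calculus of bounded width avoids this. In this section the semantics is complete.

Given a module $H$, call a pair $(i,o)$ *spurious* if it is a reason in no labelling of $H$.

**Theorem 4.** *For every $k\ge1$ there are modules $H_k$ and $S_k$, with the same $16k+3$ ports, that have the following properties under complete semantics.*

1. *$S_k$ has $O(k)$ arguments and $H_k$ has $2^{O(k)}$ arguments. They are reason equivalent. Indeed, for every $x$ there is a bijection between their $x$-labellings that preserves verdicts and reasons.*
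2. *Let $H_k=G_0,G_1,\dots,G_m$ be a sequence of replacements of width at most $k$, each exchanging verdict equivalent modules. If no labelling of any $G_j$ has a reason that is spurious for $H_k$, then $G_m$ has more than $4^k$ arguments.*

There is no bound on the size of the exchanged modules or on $m$. The steps may even lose reasons.

**The modules.** Let $\ell=4k$ and $q=2^\ell=16^k$. Write the elements of the field $\mathbb F$ of order $2q$ as strings of $\ell+1$ bits. Let $X_1$ and $X_2$ be the strings beginning with $0$ and with $1$.

For $j=1,2$, there is a block $I_j$ of $\ell$ inputs and a block $O_j$ of $\ell+1$ outputs. When these are decided, they encode an element $x_j\in X_j$ and an element of $\mathbb F$. There is one further output $o_0$. All our modules contain the equations

$$\delta=\bigwedge_{r=1}^{2\ell+2}(c_r\vee\neg c_r),\qquad c_r=c_r[\delta,\delta],\qquad \delta_j=\delta\wedge\bigwedge_{i\in I_j}(i\vee\neg i).$$

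Note that $t[1,1]=t$ and $t[u,u]=u$. So either $\delta=u$ and $c=\bot$, or $\delta=1$ and $c$ encodes an arbitrary pair $(c',c'')\in\mathbb F^2$.

The output $o_0$ has value $\delta$. Each output in $O_j$ has value $t[\delta_j,\delta_j]$, where $t$ is a Boolean formula in $c$ and $I_j$. We choose these formulas as follows.

- In $S_k$, the blocks $O_1$ and $O_2$ carry $c'$ and $c''$.
- In $H_\psi$, for a function $\psi:X_1\to\mathbb F$, they carry $f(x_1)+\psi(x_1)$ and $f(x_2)$, where $f$ is the *line* $f(\xi)=c'\xi+c''$.

Then $S_k$ has $O(k)$ arguments. Using disjunctive normal forms, $H_\psi$ has $2^{O(k)}$ arguments.

In both modules, $o_0$ has no reasons. If $\delta_j=u$, the block $O_j$ is undecided. If $\delta_j=1$, it is decided, and the reasons of each of its outputs are exactly the inputs in $I_j$.

Since $x_1\ne x_2$, the map $f\mapsto(f(x_1)+\psi(x_1),f(x_2))$ is a bijection from the lines to $\mathbb F^2$. This is the familiar pairwise independence of affine maps [14]. It gives the bijection in item 1, with $c=\bot$ mapped to itself. If $x$ contains $u$, use the bijection for any fully decided input above $x$.

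So item 1 holds for every $H_\psi$. The function $\psi$ is invisible from outside, but we will show that narrow replacements cannot erase it.

Call a module *faithful* if it is verdict equivalent to $S_k$ and all its reasons lie in $(I_1\times O_1)\cup(I_2\times O_2)$. Let $\Gamma_x$ be the monotone operator that gives the inputs the labels $x$ and updates every other argument by (1).

**Definition 7 (Seeds and responses).** A *seed* of a faithful module is a map $\Lambda$ from its arguments to $K$ with $\Lambda\sqsubseteq\Gamma_\bot(\Lambda)$ and $\Lambda(o_0)=1$.

The iterates of $\Gamma_x$ increase from $\Lambda$ to the least $x$-labelling above $\Lambda$, written $\Lambda{\uparrow}x$. For $x\in X_1\times X_2$, faithfulness implies that this labelling decides all outputs. The *response* of $\Lambda$ maps each such $x$ to the values of $(O_1,O_2)$ in $\Lambda{\uparrow}x$.

A seed is a commitment made before the inputs are known. The next lemma says that it acts like a local hidden variable in the sense of [15].

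**Lemma 5.** *Every response of a faithful module has the form $x\mapsto(h_1(x_1),h_2(x_2))$.*

*Proof.* Let $x$ and $x'$ agree on $I_j$. Let $Z$ consist of $O_j$ and the arguments with an active path to $O_j$ in $\Lambda{\uparrow}x$. By faithfulness, all inputs in $Z$ lie in $I_j$.

We show that each $\alpha\in Z$ has the same label in $\Lambda{\uparrow}x'$, by induction on the stage at which the iteration of $\Gamma_x$ decides it. This is clear if $\alpha$ is an input or is decided by $\Lambda$. Otherwise, either all its attackers were labelled $0$ earlier, or some attacker was labelled $1$ earlier. These attacks are active, so the attackers lie in $Z$ and the induction hypothesis applies. ∎

**Example 3.** For a seed $\Lambda$ of $H_\psi$, the labelling $\Lambda{\uparrow}\bot$ has $\delta=1$, so it fixes a line. Every line arises in this way. Thus the set of responses of $H_\psi$ is

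$$\mathcal C_\psi=\{(f|_{X_1}+\psi,\ f|_{X_2}) : f\text{ a line}\}.$$

These sets are distinct for distinct $\psi$, since the only member of $\mathcal C_\psi$ with $h_2=0$ has $h_1=\psi$. The responses of $S_k$ are the constant maps.

Say that some maps on $X_1\times X_2$ *cover* a map $h$ if, at every point, $h$ agrees with one of them.

**Lemma 6.** *Let $G=C[M]$ and $G'=C[N]$ be faithful, where $M$ and $N$ are verdict equivalent and have at most $k$ ports. Every response of $G'$ is covered by at most $3^k$ responses of $G$.*

*Proof.* Let $\Lambda'$ be a seed of $G'$. For $x\in X_1\times X_2$, put $L'_x=\Lambda'{\uparrow}x$, and let $\pi_x$ be the verdict it induces on $N$. This divides $X_1\times X_2$ into at most $3^k$ classes.

For each verdict that occurs, fix one labelling of $M$ with that verdict. By (2), combining it with the restriction of $L'_x$ to $C$ gives an $x$-labelling $L_x$ of $G$.

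Fix $x$. Let $Z$ consist of $o_0$ and the arguments of $G$ with an active path to $o_0$ in $L_x$. Let $\Lambda$ equal $L_x$ on $Z$ and $u$ elsewhere. By faithfulness, $Z$ contains no input of $G$. It contains all active attackers of its members, so $\Lambda$ is a seed of $G$.

We claim that $\Lambda\sqsubseteq L_{x'}$ whenever $\pi_{x'}=\pi_x$. On the inner arguments of $M$, the labellings $L_x$ and $L_{x'}$ coincide. For $\alpha\in Z$ in $C$, we show $L'_{x'}(\alpha)=L'_x(\alpha)$ by induction on the stage at which $\alpha$ is decided in the iteration from $\Lambda'$ to $L'_x$. There are four cases.

- $\Lambda'$ decides $\alpha$. Then both labellings extend this label.
- $\alpha$ becomes $1$. Its attackers in $C$ became $0$ earlier and lie in $Z$, so they are $0$ in $L'_{x'}$. Every output $o$ of $N$ with $\theta(o)=\alpha$ has $\pi_{x'}(o)=\pi_x(o)=1$. By (2), $L'_{x'}(\alpha)=1$.
- $\alpha$ becomes $0$ through an attack of $C$. The attacker became $1$ earlier and lies in $Z$, so it is $1$ in $L'_{x'}$.
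- $\alpha$ becomes $0$ through an attack of $N$. Then $\pi_{x'}(o)=\pi_x(o)=0$ for some output $o$ with $\theta(o)=\alpha$. By (2), $L'_{x'}(\alpha)=0$.

This proves the claim, and so $\Lambda{\uparrow}x'\sqsubseteq L_{x'}$. Since $\Lambda{\uparrow}x'$ decides all outputs, it agrees on them with $L_{x'}$ and hence with $L'_{x'}$. So the responses of $\Lambda$ and $\Lambda'$ agree on the whole class of $x$. ∎

**Lemma 7.** *If a map $x\mapsto(h_1(x_1),h_2(x_2))$ is covered by $r\le\sqrt q$ members of $\mathcal C_\psi$, then it is one of them.*

*Proof.* Subtracting $\psi$ from the first components, we may assume $\psi=0$. Let $f_1,\dots,f_r$ be the distinct lines of the cover. Let $A_i\subseteq X_1$ and $B_i\subseteq X_2$ be the sets on which $f_i$ agrees with $h_1$ and with $h_2$.

The rectangles $A_i\times B_i$ cover $X_1\times X_2$. So one of them, say the first, has at least $q^2/r$ points. Then $|A_1|,|B_1|\ge q/r\ge r$.

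Suppose that $a\in X_1\setminus A_1$. Each point of $\{a\}\times B_1$ lies in another rectangle, so $B_1\subseteq B_2\cup\dots\cup B_r$. Distinct lines agree in at most one point, so $|B_1|\le r-1$, a contradiction. Hence $A_1=X_1$, and symmetrically $B_1=X_2$. ∎

*Proof of Theorem 4.* It remains to choose $\psi$ so that item 2 holds for $H_k=H_\psi$. By Proposition 1 and the absence of spurious reasons, every $G_j$ is faithful.

We show by induction that the set of responses of $G_j$ is $\mathcal C_\psi$. For $j=0$ this is Example 3. Suppose it holds for $G_j$. Since $3^k\le\sqrt q$, Lemmas 5–7 show that every response of $G_{j+1}$ lies in $\mathcal C_\psi$. By Lemma 6 in the other direction, each member of $\mathcal C_\psi$ is covered by at most $3^k$ responses of $G_{j+1}$. By Lemma 7, it is one of them.

Up to renaming inner arguments, the number of modules with the given ports and at most $4^k=\sqrt q$ arguments is at most

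$$\sum_{n\le\sqrt q}2^{n^2}<2^{q+1}.$$

There are $(2q)^q>2^{q+1}$ distinct sets $\mathcal C_\psi$. Choose $\psi$ so that $\mathcal C_\psi$ is not the set of responses of any faithful module of this size. Then every $G_j$ has more than $4^k$ arguments. ∎

**Corollary 1.** *Reason equivalence under complete semantics has no calculus of bounded width, even with infinitely many rules.*

*Proof.* Take $k$ at least the width bound, and so large that $S_k$ has at most $4^k$ arguments. By Proposition 1, a derivation of $S_k$ from $H_k$ would create no spurious reason. This contradicts Theorem 4. ∎

The width in Theorem 4 is optimal up to a constant factor, since one replacement of width $16k+3$ turns $H_k$ into $S_k$. By Theorem 3, rules of constant size also do so. For large $k$, every such derivation passes through a graph with a spurious reason, although its two ends have exactly the same reasons.

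## 6 Conclusions

We have determined, for grounded, stable and complete semantics, when the summarization of modules is generated by finitely many local rules. Replacement patterns in the style of [6] can be made complete for input/output behavior under all three semantics. Under grounded and stable semantics, they can also respect the root reasons of [3]. Under complete semantics they cannot, and the smallest graph reachable by narrow steps can be exponentially larger than a reason-preserving summary.

Our derivations may enlarge a graph before shrinking it, and we have not tried to minimize the rule sets. The function $\psi$ in Theorem 4 is obtained by counting. Preferred semantics is not covered. Since maximality is a global condition, it needs a separate analysis of safe replacement (cf. [2]), and we leave open whether it has a finite calculus.

## Appendix

### 1. Proof of Proposition 1

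By (2), a labelling $L_M$ can be exchanged for a labelling of $N$ with the same verdict, without changing $L$. This proves the statement about verdicts for complete and stable semantics.

For grounded semantics, Bekić's lemma shows that $L_M$ is grounded for its inputs. It also shows that $L$ is the least solution of (2) when each $L_M(o)$ is read as the grounded output function of $M$. These functions are the same for $N$.

An attack on an inner argument is active in $C[M]$ iff it is active in $M$. An attack on an output $o$ is active in $C[M]$ iff it is active in $M$ and $L_M(o)=L(\theta(o))$. Cut an active path at the arguments of $C$. Whether two arguments of $C$ are joined by such a path then depends only on $L$ and on the verdict and reasons of $L_M$. This proves item 1.

Since outputs have attackers, the same arguments of $C$ are unattacked in $C[M]$ and in $C[N]$. The forward direction of item 2 follows.

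For the converse, fix $x$, without $u$ in the stable case. Let $C$ consist of the ports and the following new arguments and attacks:

- $r_i\to i$, if $x_i=0$;
- $r_i\to r_i'\to i$, if $x_i=1$;
- $r_i\to r_i$ and $r_i\to i$, if $x_i=u$;
- $o\to o'$, for each output $o$.

The $\sigma$-labellings of $C[M]$ correspond to those of $M$ at $x$. The label of $o$ is shown by which of $o,o'$, if either, is accepted. Moreover, $(i,o)$ is a reason iff $r_i$ is a root reason of $o$ or $o'$. So root equivalence on these contexts implies reason equivalence. ∎

### 2. Proof of Lemma 1

(1) By (W2), reduce the number of attackers to at most two for inner arguments and to one for outputs. Then apply (W1) to the attack on each output. The result is a system with one equation per argument.

(2) We first show that any nonempty set of attacks leaving an argument $v$ can be moved to the end $b$ of a new path $v\to a\to b$. For one attack, this is (W1). Suppose that some attacks have been moved and that $v\to w$ remains. Apply (W3) to $v\to a$ and $v\to w$, obtaining $v\to a'\to b'\to\{a,w\}$. Then use the induction hypothesis backwards to remove $a$ and $b$.

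Now let a system occur inside a larger one. For each of its public variables $v$, move in this way all outside uses of $v$, including uses as an input of the system itself. If there are none, first create one by (W4). An attack that serves both an inside and an outside use can be doubled, since the context may contain it too.

The module of the system now occurs in a context, with the arguments $b$ as images of its outputs. Carry out the derivation there, and move the attacks back.

(3) For each primitive operation $f$, with input tuple $i$, take two rules. The first deletes a private equation $v=f(i)$. The second is

$$\{v=f(i),\ v'=f(i)\}\quad\longleftrightarrow\quad\{v=f(i),\ v'=\neg\neg v\},$$

with $v,v'$ public. Together with (2), they allow a single operation to be deleted, created, merged with a duplicate or duplicated. Induction on $t$ gives the same for terms, which is the claim. ∎

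### 3. Proof of Lemma 2

Define the *rails* of a term by $t^+=t\vee u$ and $t^-=\neg t\vee u$. They take values in $\{u,1,1^*\}$, and together they determine the value of $t$. On these three values, write $\vee$ as a sum and $\wedge$ as a product. This gives a commutative semiring with zero $u$ and unit $1$, in which $g+g=gg=g$.

A *guard* is a sum of products of rails of variables. For guards $g,h$, the term $t[g,h]$ has rails $(t^+g,\ t^-h)$.

(1) Take the semiring laws just mentioned, for terms of the form $x^+$, together with the valid identities

$$(\neg x)^\pm=x^\mp,\qquad(x\downarrow y)^+=x^-y^-,\qquad(x\downarrow y)^-=x^++y^+,$$

$$1^+=1,\qquad 1^-=u^\pm=u,\qquad x^+x^-=u,$$

$$x=x[x^+,x^-],\qquad x[y^+,y^-]=y[x^+,x^-].\tag{3}$$

For $K$, add the law $g+gh=g$.

These identities turn each rail of a term into a sum of *consistent* monomials, that is, monomials not containing both rails of a variable.

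In $K$, absorption leaves only the minimal monomials, and these are determined by the function denoted.

In $R$, we can derive $g+h=(g+h)(g+h)=g+h+gh$. So the family of monomials can be closed under consistent products. The closed family is determined by the function, as follows. The empty monomial belongs to it iff the value at $\bot$ is not $u$. For a nonempty consistent monomial $m$, consider the assignment that makes its factors $1$ and all other variables $u$. Starring one variable of $m$ gives the value $1^*$ iff some member of the family divides $m$ and involves that variable. By closure, this happens for every variable of $m$ iff $m$ belongs to the family.

Thus, if $s=t$ is valid, we can derive $s^+=t^+$ and $s^-=t^-$. Then (3) gives

$$s=s[s^+,s^-]=s[t^+,t^-]=t[s^+,s^-]=t[t^+,t^-]=t.$$

(2) We first show that any guards $P,Q$ with $PQ=u$ identically are the rails of a term. Write $P=\sum_iA_i$ and $Q=\sum_jB_j$ with consistent monomials. If the second sum is empty, take $P$. If the first is empty, take $\neg Q$.

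Otherwise, each $A_iB_j$ is inconsistent. So there is a variable or negated variable $l_{ij}$ such that $l_{ij}^+$ divides $A_i$ and $l_{ij}^-$ divides $B_j$. Then $l_{ij}[A_i,B_j]$ has rails $(A_i,B_j)$, and

$$\bigvee_i\bigwedge_j l_{ij}[A_i,B_j]$$

has rails $(P,Q)$.

For monotone $f:K^n\to K$, let $m_a$ be the monomial that is $1$ exactly at the points $w\sqsupseteq a$. Apply the construction to $P=\sum_{f(a)=1}m_a$ and $Q=\sum_{f(a)=0}m_a$.

(3) Write

$$t^+=a_u+a_1z^++a_0z^-,\qquad t^-=b_u+b_1z^++b_0z^-,$$

with guards $a_i,b_j$ not containing $z$. Let $J$ be the set of the seven pairs $(i,j)\in K^2$ other than $(0,1)$ and $(1,0)$. Substituting $z=0$ and $z=1$ in $t^+t^-=u$ gives $a_ib_j=u$ for all $(i,j)\in J$. By the construction in (2), there are terms $t_{ij}$ without $z$ whose rails are $(a_i,b_j)$.

For variables $p_{ij}$ with $(i,j)\in J$, put $A_i=\prod_jp_{ij}^+$ and $B_j=\prod_ip_{ij}^-$. The guards

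$$A_u+A_1z^++A_0z^-\qquad\text{and}\qquad B_u+B_1z^++B_0z^-$$

have product $u$, so they are the rails of a term $T$ that does not depend on $t$. Substituting $t_{ij}$ for $p_{ij}$ gives the rails of $t$. ∎

### 4. Proof of Theorem 2

We treat reason equivalence first. Values now lie in $R\setminus\{u\}$.

Let $\mathrm{check}(t)$ be a private equation $c=c\downarrow t$, with $c$ used nowhere else. It forces $t$ to have label $1$. Let $x^\circ$ be a choice $e$ together with $\mathrm{check}((e\wedge x)\vee(\neg e\wedge\neg x))$. Then $x^\circ$ has the label of $x$ and is never starred. It has exactly one stable labelling for each label of $x$, so we may treat it as a further primitive operation in Lemma 1(3).

Define

$$\gamma\cdot x=1\vee\bigl(\gamma^\circ\wedge(x\vee\neg x)\bigr),\qquad \gamma\triangleleft x=\bigl(\gamma^\circ\wedge(1\cdot x)\bigr)\vee\neg(1\cdot x).$$

The first has label $1$, and is starred iff $\gamma$ has label $1$ and $x$ is starred. The second has the label of $\gamma$, and is starred iff $x$ is.

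*Identities.* Take the following finitely many valid identities:

- the Boolean laws for terms of the form $x^\circ$, together with $1^\circ=1$, $x^{\circ\circ}=x^\circ$, $(\neg x)^\circ=\neg x^\circ$ and $(x\downarrow y)^\circ=x^\circ\downarrow y^\circ$;
- associativity and commutativity of $\wedge$, with unit $1$;
- $x=x^\circ\triangleleft(1\cdot x)$ and $\gamma\cdot x=\gamma^\circ\cdot x=\gamma\cdot\neg x$;
- $\gamma\cdot1=\gamma\cdot x^\circ=0\cdot x=1$ and $(\gamma\cdot x)\wedge(\gamma'\cdot x)=(\gamma\vee\gamma')\cdot x$;
- $\gamma\cdot(x\downarrow y)=\bigl((\gamma\wedge(x\vee\neg y))\cdot x\bigr)\wedge\bigl((\gamma\wedge(y\vee\neg x))\cdot y\bigr)$.

They turn every term into the normal form

$$\gamma_0\triangleleft\bigwedge_v(\gamma_v\cdot v),$$

where $v$ ranges over the variables and the coefficients are Boolean combinations of the terms $v^\circ$. As Boolean functions, the coefficients are determined by the function of the term: $\gamma_0$ gives its label, and $\gamma_v$ is found by starring $v$ alone. So all valid identities are derivable.

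*Cycles.* Rewrite an equation $z=t$ as $z=t^\circ\triangleleft\mu$ and $\mu=1\cdot t$. Regard this occurrence of $t^\circ$ as a choice $e$ with a separate check. Substitute $e\triangleleft\mu$ for $z$ in the equation of $\mu$.

The label of $e\triangleleft\mu$ does not depend on $\mu$. By the normal form, the equation therefore becomes the left side of

$$\mu=(\gamma\cdot\mu)\wedge(1\cdot\nu)\quad\longleftrightarrow\quad\mu=1\cdot\nu,$$

with $\gamma,\nu$ containing neither $z$ nor $\mu$. This is a rule: on both sides, $\mu$ has label $1$ and has $\nu$ as its only reason. Apply it, and then substitute for $z$ and $\mu$ everywhere else.

After all original variables have been treated, only choices, checks and explicit equations for the public variables remain.

*Choices.* Replacing a choice by $e^\circ$, for a new choice $e$, is a rule. After doing so, choices contribute no stars, and each public variable has the form $\gamma_o\triangleleft\bigwedge_{i\in I}(\gamma_{oi}\cdot x_i)$.

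Write each coefficient $\gamma$ as $\gamma^\circ$, and regard this as a new choice with a check. We obtain

$$y_o=c_o\triangleleft\bigwedge_{i\in I}(c_{oi}\cdot x_i),\tag{4}$$

where the $c$'s are choices and all other choices occur only in checks.

Now add three rules:

- $\mathrm{check}(1)$ may be deleted;
- $\mathrm{check}(a)$ and $\mathrm{check}(b)$ may be merged into $\mathrm{check}((a\wedge b)^\circ)$;
- a private choice $e$ with $\mathrm{check}((e\wedge a)\vee(\neg e\wedge b))$ may be replaced by $\mathrm{check}(a\vee b)$.

By the first two, we may assume that there is one check and that only its Boolean function matters. By the third, we eliminate all choices except the $c$'s.

What remains is (4) with one check $\chi(x,c)$. The tuple $c$ lists exactly the output labels and the reasons. Hence $\chi$ is the characteristic function of the set of pairs (verdict, reasons) of the module. Reason equivalent modules therefore reach the same system.

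For verdict equivalence, add the identity $x=x^\circ$ and apply it to every public variable. Two verdict equivalent modules then have no reasons at all. They are therefore reason equivalent, and the preceding calculus connects them. ∎
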